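# Short proofs of pyramidal dominance for multiple objectives

Claude

*Autonomous unpublished manuscript*

**Abstract** Özpeynirci and Köksalan showed that, if all distance matrices of a multiobjective traveling salesperson problem with sum objectives lie in one tour improvement class, then every tour is matched or dominated by a pyramidal tour. Their proof relies on exchange sequences constructed elsewhere for each class. We prove the theorem in its full generality and verify its hypothesis from first principles for the Monge, Supnick, Kalmanson, Demidenko and Van der Veen classes. One contraction step handles the first four classes, including asymmetric Demidenko matrices. A two-coloring of the nodes handles the fifth.

**Keywords** Pyramidal tour · Multiple objectives · TSP · Demidenko matrix · Van der Veen matrix

## 1 Introduction

Let $N=\{1,\dots,n\}$, $n\ge 3$, be a set of nodes, and let $d[i,j]$ be the length of the arc from $i$ to $j$. A *tour* is a cyclic permutation $\varphi$ of $N$, and its length is

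$$d(\varphi)=\sum_{i=1}^n d[i,\varphi(i)].$$

The traveling salesperson problem (TSP) asks for a shortest tour. The multiobjective TSP has several matrices $d_1,\dots,d_p$, and a tour is judged by all $p$ of its lengths.

The TSP is *NP*-hard, but certain inequalities on $d$ force some shortest tour to be pyramidal, and such a tour can be found in $O(n^2)$ time. Demidenko (1976, 1979) gave conditions of this kind for symmetric and asymmetric matrices. Van der Veen (1994) found a different symmetric class, and Baki and Kabadi (1999) generalized Demidenko's conditions. Surveys are given by Gilmore et al. (1985) and Burkard et al. (1998).

Özpeynirci and Köksalan (2010, Theorem 1) showed that pyramidal tours also suffice for several objectives, provided that all matrices come from one tour improvement class. This implication follows in one line from their definition of such a class. The work lies in proving that a given class satisfies the definition, and for this they cite Burkard et al. (1998).

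In this paper, we prove the implication and also carry out that work, using no cited result. For Demidenko matrices, a normalization turns the four defining conditions into monotonicity. An induction with a single operation and no path reversals then finishes the proof. For Van der Veen matrices, a coloring locates an admissible exchange of two edges in any non-pyramidal tour. These arguments cover five of the six classes named by Özpeynirci and Köksalan. The theorem also applies to the sixth, the generalized distribution matrices, but we give no new proof that this class satisfies the hypothesis.

Several ingredients are known:

- Removing a peak or valley and reinserting it is the classical approach to Monge matrices (see Gilmore et al. 1985).
- Symmetric Demidenko matrices are known to be related to anti-Robinson matrices through row and column constants (see Çela et al. 2023, Sect. 3).
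- The exchange of two edges and the potential used in Sect. 5 are standard (see Çela et al. 2020, Lemma 3.2).
- Deineko et al. (2024) derived special cases of the inequalities in our Theorem 4 for the bipartite TSP.

To our knowledge, the contraction in Sect. 4 and the coloring in Sect. 5 are new, although we have not been able to compare them line by line with the older proofs.

Section 2 defines the matrix classes, and Sect. 3 gives the multiobjective results. Sections 4 and 5 contain the two main arguments, and Sect. 6 concludes.

## 2 Pyramidal tours

A tour is *pyramidal* if the node numbers increase on the way from $1$ to $n$ and decrease on the way back. A node is a *valley* if both of its neighbors on the tour are larger. Thus a non-pyramidal tour has a valley $v>1$.

Following Özpeynirci and Köksalan (2010), we call a set $\mathbf C$ of matrices a *class of* $\mathbf D_{\mathrm{TI}}$, or a tour improvement class, if for every tour $\varphi$ there is a pyramidal tour $\rho$ with

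$$d(\rho)\le d(\varphi)\quad\text{for all } d\in\mathbf C .$$

The tour $\rho$ may depend on $\varphi$ and $\mathbf C$, but not on $d$. This property passes to subsets of $\mathbf C$.

A matrix is a *Demidenko matrix* if, for all $i<j<j+1<k$,

$$d[i,j]+d[j,j+1]+d[j+1,k]\le d[i,j+1]+d[j+1,j]+d[j,k],\tag{1}$$

$$d[j,i]+d[j+1,j]+d[k,j+1]\le d[j+1,i]+d[j,j+1]+d[k,j],\tag{2}$$

$$d[i,j]+d[k,j+1]\le d[i,j+1]+d[k,j],\tag{3}$$

$$d[j,i]+d[j+1,k]\le d[j+1,i]+d[j,k].\tag{4}$$

For symmetric matrices the four conditions coincide. *Supnick* and *Kalmanson* matrices are symmetric and satisfy $d[i,j]+d[r,s]\le d[i,r]+d[j,s]$ for $i<j<r<s$, so they are Demidenko matrices.

A *Monge* matrix satisfies $d[i,j]+d[r,s]\le d[i,s]+d[r,j]$ for $i<r$ and $j<s$. It is also a Demidenko matrix. Indeed, (3) and (4) are Monge inequalities, and (1) is the sum of the Monge inequalities

$$d[i,j]+d[j,j+1]\le d[i,j+1]+d[j,j],\qquad d[j,j]+d[j+1,k]\le d[j,k]+d[j+1,j].$$

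Condition (2) follows by transposition.

A *Van der Veen matrix* is a symmetric matrix such that, for all $i<j<j+1<k$,

$$d[i,j]+d[j+1,k]\le d[i,k]+d[j,j+1].\tag{5}$$

A *shift* adds a constant to one row or one column. It changes all tour lengths by the same amount, so it does not affect comparisons between tours. Shifts preserve (1)–(4). A *symmetric shift*, which adds the same constant to row $i$ and to column $i$, preserves symmetry and (5).

## 3 The multiobjective TSP

The point $(d_1(\varphi),\dots,d_p(\varphi))$ is *nondominated* if no tour is at least as short as $\varphi$ in every objective and shorter in one. Part (a) below is the theorem of Özpeynirci and Köksalan, and part (b) verifies its hypothesis.

**Theorem 1**

(a) *Let $d_1,\dots,d_p$ belong to one class of $\mathbf D_{\mathrm{TI}}$. For every tour $\varphi$ there is a pyramidal tour $\rho$ with $d_q(\rho)\le d_q(\varphi)$ for $q=1,\dots,p$.*

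(b) *Each of the Monge, Supnick, Kalmanson, Demidenko and Van der Veen classes is a class of $\mathbf D_{\mathrm{TI}}$.*

*Proof* For (a), the tour $\rho$ in the definition serves every matrix of the class, and so it serves $d_1,\dots,d_p$. By the inclusions in Sect. 2, part (b) reduces to the Demidenko and Van der Veen classes. We prove these two cases in Theorems 3 and 5. □

**Corollary 1** *If $d_1,\dots,d_p$ belong to one class of $\mathbf D_{\mathrm{TI}}$, then every nondominated point is attained by a pyramidal tour.*

*Proof* If the point of $\varphi$ is nondominated, all inequalities in Theorem 1(a) are equalities. □

For completeness, we derive the algorithmic consequence. The recursion is essentially that of Özpeynirci and Köksalan. We read the nondominated points from its final table, which makes their perturbation of the objective unnecessary.

**Corollary 2** *Fix $p\ge2$. If $d_1,\dots,d_p$ belong to one class of $\mathbf D_{\mathrm{TI}}$ and have entries in $\{0,\dots,L\}$, then all nondominated points can be found in $O(n^2(nL+1)^{p-1})$ arithmetic operations.*

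*Proof* Let $\mathbf d[i,j]$ be the vector of the $p$ lengths of an arc. State $(i,j)$ represents a path on the nodes $1,\dots,\max\{i,j\}$ that descends from $i$ to $1$ and then ascends to $j$. The initial state is $(1,1)$. Put $m=\max\{i,j\}+1$. If $m<n$, we may move to $(m,j)$ at cost $\mathbf d[m,i]$ or to $(i,m)$ at cost $\mathbf d[j,m]$. If $m=n$, we move to a final state at cost $\mathbf d[j,n]+\mathbf d[n,i]$. There are $O(n^2)$ moves, and the routes to the final state correspond to the pyramidal tours.

For $B\in\{0,\dots,nL\}^{p-1}$, let $f(t,B)$ be the least $p$th cost of a route to state $t$ whose other costs are at most $B$. Set $f=\infty$ if there is no such route or if $B$ has a negative component. Then $f((1,1),B)=0$ for $B\ge0$. For any other state, $f(t,B)$ is the minimum of $f(s,B-w)+w_p$ over the moves $s\to t$, where $(w,w_p)$ is the cost of the move. The table can therefore be filled in the stated time.

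Let $g(B)$ be the value at the final state. By Theorem 1(a), $g(B)$ is the minimum of $d_p$ over all tours that meet the bounds $B$. By integrality, every minimizer meets all the bounds with equality exactly when $g(B)<g(B-e_q)$ for each unit vector $e_q$. The points $(B,g(B))$ that pass this test are therefore precisely the nondominated points. □

## 4 The Demidenko matrices

We call a matrix $c$ *monotone* if

- **(M1)** $c[i,j]\le c[h,k]$ and $c[j,i]\le c[k,h]$ whenever $h\le i<j\le k$, and
- **(M2)** $c[j,j+1]=c[j+1,j]$ for all $j<n$.

Condition (M1) says that an arc costs no more than any arc of the same direction that encloses it.

**Theorem 2** *Every Demidenko matrix can be made monotone by shifts.*

*Proof* Shift rows $2,\dots,n$ in turn so that (M2) holds. The middle terms in (1) and (2) now cancel. For a fixed $j<n$, conditions (1)–(4) then say that each of the numbers

$$d[j+1,k]-d[j,k],\qquad d[k,j+1]-d[k,j]\qquad(k>j+1)$$

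is at most each of the numbers

$$d[i,j+1]-d[i,j],\qquad d[j+1,i]-d[j,i]\qquad(i<j).$$

Choose $t_j$ that is an upper bound for the first list and a lower bound for the second; an empty list imposes no condition. Put $u_j=t_1+\dots+t_{j-1}$ and $c[i,j]=d[i,j]-u_i-u_j$.

This keeps (M2) and subtracts $t_j$ from all numbers in both lists. The first list becomes nonpositive and the second nonnegative. Hence moving either end of an arc one step away from the other end never lowers its cost, which gives (M1). □

**Theorem 3** *The Demidenko matrices form a class of $\mathbf D_{\mathrm{TI}}$.*

*Proof* By Theorem 2, it suffices to find for each tour $\varphi$ a pyramidal tour $\rho$ with $c(\rho)\le c(\varphi)$ for all monotone $c$. We use induction on $n$. If $\varphi$ is pyramidal, as it always is for $n=3$, take $\rho=\varphi$. Otherwise, let $v>1$ be a valley. It has two larger neighbors, so $v+1<n$.

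*Delete $v$.* Let $\varphi'$ be the tour on $N\setminus\{v\}$ obtained by replacing $x\to v\to y$ with $x\to y$. Of the two old arcs, the one joining $v$ and $\max\{x,y\}$ encloses the new arc and has the same direction. The other costs at least $c[v,v+1]$, by (M1) and (M2). Therefore

$$c(\varphi')+c[v,v+1]\le c(\varphi).$$

*Contract $v$ and $v+1$.* For $j\in N\setminus\{v\}$, put $j^*=v$ if $j=v+1$, and $j^*=j$ otherwise. For $i<j$ in $N\setminus\{v\}$, define

$$c'[i,j]=c[i,j^*],\qquad c'[j,i]=c[j^*,i].$$

Since $i<j^*\le j$, we have $c'\le c$. The matrix $c'$ satisfies (M1) because $j\mapsto j^*$ is increasing. It satisfies (M2) because $j^*=i+1$ whenever $i<j$ are consecutive in $N\setminus\{v\}$. By induction, there is a pyramidal tour $\rho'$ on $N\setminus\{v\}$, depending only on $\varphi'$, such that

$$c'(\rho')\le c'(\varphi')\le c(\varphi').$$

*Reinsert $v$.* Since $1<v+1<n$, node $v+1$ has exactly one smaller neighbor $i$ in $\rho'$. Insert $v$ between $i$ and $v+1$. The resulting tour $\rho$ is pyramidal and does not depend on $c$. Its arc between $i$ and $v$ costs under $c$ what the replaced arc cost under $c'$. Its arc between $v$ and $v+1$ costs $c[v,v+1]$ in either direction. On its other arcs, $c$ and $c'$ agree. Thus

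$$c(\rho)=c'(\rho')+c[v,v+1]\le c(\varphi')+c[v,v+1]\le c(\varphi).\qquad\square$$

*Example 1* The tour $(1,5,2,6,4,3)$ has the valley $2$. Deleting it leaves the pyramidal tour $(1,5,6,4,3)$, and reinsertion gives $(1,5,6,4,3,2)$. The comparison consists of $c[5,6]\le c[2,6]$, $c[3,2]\le c[5,2]$ and $c[2,1]\le c[3,1]$.

## 5 The Van der Veen matrices

We first extend (5) to quadruples whose middle nodes need not be consecutive. Deineko et al. (2024) obtained the cases with $b=a+1$ and $s-r$ odd.

**Theorem 4** *Let $d$ be a Van der Veen matrix and let $a<b<r<s$. Then*

$$d[a,b]+d[r,s]\le d[a,s]+d[b,r]\quad\text{if } r-b \text{ is odd},\tag{6}$$

$$d[a,b]+d[r,s]\le d[a,r]+d[b,s]\quad\text{if } r-b \text{ is even}.\tag{7}$$

*Proof* Symmetric shifts do not affect (6) or (7). Applying them at nodes $2,\dots,n$ in turn, we may assume that $d[j,j+1]=0$ for all $j<n$. Regard $d[i,k]$ as the cost of the block $\{i,\dots,k\}$. Consecutive pairs cost nothing. By (5), cutting a block into blocks of at least two nodes does not raise the total cost.

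If $r-b$ is odd, cut $\{a,\dots,s\}$ into $\{a,\dots,b\}$, pairs, and $\{r,\dots,s\}$, and cut $\{b,\dots,r\}$ into pairs. This gives (6).

If $r-b$ is even, cut $\{a,\dots,r\}$ into $\{a,\dots,b\}$ and pairs, and cut $\{b,\dots,s\}$ into pairs and $\{r,\dots,s\}$. This gives (7). □

**Theorem 5** *The Van der Veen matrices form a class of $\mathbf D_{\mathrm{TI}}$.*

*Proof* Let $\varphi$ have a valley $v>1$. Color the nodes $v,v+2,v+4,\dots$ black and all other nodes white. Among the edges of $\varphi$ whose ends differ in color, choose $\{y,z\}$, $y<z$, with $z$ as small as possible. Since $v$ is the smallest black node and has no smaller neighbor, $z>v$. The matrices are symmetric, so we may orient the tour to contain the arc $y\to z$.

Let $W$ be the set of nodes below $z$ that have the color of $z$. It contains $1$ or $v$, so the tour leaves $W$ along some arc $y'\to z'$. The minimality of $z$ excludes $z'<z$. Also $z'\ne z$, because $z$ is entered from $y\notin W$. Hence $z'>z$.

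Replace these two arcs with the edges $\{y,y'\}$ and $\{z,z'\}$, reversing the path from $z$ to $y'$. The result is a tour. Put $b=\max\{y,y'\}$. One of $y,y'$ is black, so $b\ge v$, and from $v$ onward color is determined by parity. If $b=y$, then $z-b$ is odd and (6) applies. If $b=y'$, then $z-b$ is even and (7) applies. In either case,

$$d[y,y']+d[z,z']\le d[y,z]+d[y',z']$$

for every Van der Veen matrix $d$.

The exchange was chosen without reference to $d$, and it lowers the positive integer $\sum_i|i-\varphi(i)|$ by $2(z-b)>0$. Repeating it therefore ends in a pyramidal tour that is no longer than $\varphi$ for every matrix of the class. □

*Example 2* In $(1,4,6,2,5,3)$, the valley $2$ selects the arcs $1\to4$ and $2\to5$. The exchange uses (7) and gives $(1,2,6,4,5,3)$. The valley $4$ then selects $4\to5$ and $2\to6$. This exchange uses (6) and gives the pyramidal tour $(1,2,4,6,5,3)$.

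*Remark 1* The same argument handles symmetric Demidenko matrices without Sect. 4. Color all nodes from $v$ onward black. Then $y<v\le y'<z<z'$, so only (7) is needed. For these matrices (7) holds with no parity restriction, as we see by summing (3) over $j=b,\dots,r-1$ with $i=a$ and $k=s$.

## 6 Conclusions

We proved that pyramidal tours attain all nondominated points when the objectives are sums and the matrices lie in one class of $\mathbf D_{\mathrm{TI}}$. We verified this hypothesis directly for the Monge, Supnick, Kalmanson, Demidenko and Van der Veen classes. Both constructions start from an arbitrary valley other than node $1$ and use only the order of the nodes, so one pyramidal tour serves all objectives. It would be interesting to know whether they extend to other pyramidally solvable classes, such as that of Baki and Kabadi (1999).
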